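# A SHORT PRIMAL PROOF OF THE BITRAN–HAX THEOREM FOR CONVEX KNAPSACK PROBLEMS WITH BOUNDED VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm of Bitran and Hax minimizes a separable convex function subject to a knapsack equation and bounds on the variables. It repeatedly drops the bounds and fixes the variables on the side where the total violation is larger. We give a short proof that its output is optimal, provided that the problem is feasible and the relaxations encountered have optimal solutions. The proof consists of one interpolation and one use of the definition of convexity. It needs no multipliers, derivatives or strict convexity, and it allows any choice among the optimal solutions of each relaxation.

## 1. INTRODUCTION

This note concerns the allocation problem

$$(N):\qquad \min \sum_{j\in J^0} G_j(x_j)$$

$$\sum_{j\in J^0}x_j=P^0 \tag{1}$$

$$lb_j\le x_j\le ub_j \qquad j\in J^0 \tag{2}$$

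$$x_j\in X_j \qquad j\in J^0$$

where $J^0$ is a finite nonempty set and each $G_j$ is a real-valued convex function on an interval $X_j\subseteq\mathbb R$. The bounds may be infinite.

The model describes the division of a fixed total among competing uses. Examples are the labor hours of a product family among its items, a budget among investments, and a sample among strata. Patriksson and Strömberg [9] survey the applications and the methods.

Bitran and Hax [1] proposed a recursive algorithm for (N). Their main result, Theorem 5 of the report, takes the $G_j$ differentiable and the $X_j$ open. It states that the output is optimal if every relaxation encountered has an optimal solution. Two lemmas and two auxiliary theorems compare the multipliers of different iterations, and a Kuhn-Tucker vector for (N) is then assembled from these comparisons. As reported in [9], Kiwiel [7] found and closed a gap in this analysis in his study of the strictly convex quadratic case. Bretthauer and Shetty [2] extended the method to nonlinear constraints, and Groenevelt [3] gave a related decomposition method for polymatroids. The book [6] is a general reference.

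The shortest justification of the fixing step known to us is the dual argument of [9, Proposition 1]. The optimum is written as $x(\mu^*)$, where $x(\mu)$ minimizes the Lagrangian over the bounds and $\mu^*$ is an optimal multiplier. Since $x(\mu)$ is monotone, the sign of the residual in (1) locates $\mu^*$ and identifies variables that must be at a bound. This last deduction is brief, but it rests on the existence of an optimum and a multiplier, on the optimality conditions, and on the description of $x(\mu)$. It also treats $x(\mu)$ as a single point, which the hypotheses of [1] do not guarantee (see section 3). Vidal, Gribel, and Jaillet [10, Theorem 2] prove a monotonicity result that allows ties, for a more general problem with nested constraints. They use subgradient optimality conditions and a sequence of transfers between variables.

We show instead that any feasible point can be made to agree with the next decision of the algorithm at no extra cost. Two of the ingredients are known. One is the projection of the relaxed solution onto the bounds, which is the trial point of the dual argument. The other is the first inequality in (4) below, the superadditivity of separable convex functions (see [8] and [4, Lemma 5]). Exchanges of this kind between solutions of two related problems are familiar from proximity theorems such as those of Hochbaum and Shanthikumar [5].

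Our contribution is a one-step construction of the point to which this inequality is applied. It removes the need for optimality conditions, monotonicity theorems, comparisons between relaxations, and a separate treatment of ties. No cited result is used in the proofs.

## 2. THE ALGORITHM

We assume that (N) is feasible and, as in [1], that each problem $N(\beta)$ reached below has an optimal solution. The remark after theorem 2 derives feasibility from the conditions of [1]. We write $G(x)=\sum_j G_j(x_j)$, the sum being over the coordinates of $x$. The following is the method of [1], in the notation of that paper.

**The Algorithm**

**Initialization:** Put $J^1=J^0$ and $P^1=P^0$.

**Iteration $\beta$** $(\beta=1,2,\dots)$

**Step 1:** Choose any optimal solution $x^\beta$ of

$$N(\beta):\quad \min\Big\{\sum_{j\in J^\beta}G_j(x_j):\ \sum_{j\in J^\beta}x_j=P^\beta,\ \ x_j\in X_j\ \ j\in J^\beta\Big\}.$$

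If it satisfies the bounds, set $x_j^*=x_j^\beta$ for $j\in J^\beta$ and stop.

**Step 2:** Form $J_+^\beta=\{j\in J^\beta: x_j^\beta\ge ub_j\}$, $J_-^\beta=\{j\in J^\beta: x_j^\beta\le lb_j\}$, and the total violations

$$\Delta^\beta=\sum_{j\in J_+^\beta}(x_j^\beta-ub_j),\qquad \nabla^\beta=\sum_{j\in J_-^\beta}(lb_j-x_j^\beta).$$

**Step 3:** If $\Delta^\beta\ge\nabla^\beta$, fix $x_j^*=ub_j$ for $j\in J_+^\beta$. Otherwise fix $x_j^*=lb_j$ for $j\in J_-^\beta$. Remove the fixed indices from $J^\beta$ to obtain $J^{\beta+1}$, and subtract the fixed values from $P^\beta$ to obtain $P^{\beta+1}$. Stop if $J^{\beta+1}$ is empty, and otherwise begin the next iteration.

Step 3 is reached only if $\max(\Delta^\beta,\nabla^\beta)>0$, so it always fixes a variable. There are therefore at most $|J^0|$ iterations.

**Lemma 1:** Suppose that iteration $\beta$ reaches step 3. Let $x$ be feasible in $N(\beta)$ and satisfy the bounds. Then some $z$ with the same two properties takes the values fixed in that step and has $G(z)\le G(x)$.

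**Proof:** All indices range over $J^\beta$. Write $y=x^\beta$ and let $c_j$ be the point of $[lb_j,ub_j]$ nearest to $y_j$, so that

$$\sum c_j=P^\beta-\Delta^\beta+\nabla^\beta. \tag{3}$$

If $\Delta^\beta\ge\nabla^\beta$, put $d_j=\max(c_j,x_j)$; then $\sum c_j\le P^\beta\le\sum d_j$. Otherwise put $d_j=\min(c_j,x_j)$, and both inequalities are reversed. In either case some point $z$ of the segment from $c$ to $d$ has $\sum z_j=P^\beta$.

Both $c$ and $d$ satisfy the bounds, take the values fixed in step 3, and lie coordinatewise between $x$ and $y$. Hence the same is true of $z$.

Write $z_j=(1-t_j)x_j+t_jy_j$ with $0\le t_j\le1$, and let $w_j=t_jx_j+(1-t_j)y_j$. Then $z_j,w_j\in X_j$ and $z+w=x+y$, so $z$ and $w$ are both feasible in $N(\beta)$. The convexity of each $G_j$ and the optimality of $y$ give

$$G(z)+G(w)\ \le\ G(x)+G(y)\ \le\ G(x)+G(w). \tag{4}$$

Thus $G(z)\le G(x)$. ∎

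**Theorem 2** (Bitran and Hax)**:** If (N) is feasible and every $N(\beta)$ encountered has an optimal solution, then the output $x^*$ is optimal in (N), whichever solutions are chosen in step 1.

**Proof:** Take any feasible point of (N) and modify it as the algorithm runs, so that at the start of iteration $\beta$ it agrees with $x^*$ outside $J^\beta$. Nothing is required for $\beta=1$. At iteration $\beta$ its restriction to $J^\beta$ is then feasible in $N(\beta)$ and satisfies the bounds. Replace this restriction by $x^\beta$ if the algorithm stops in step 1, and by the vector $z$ of lemma 1 otherwise.

The new point is feasible in (N), costs no more, and takes all the values fixed so far. When the algorithm stops, it equals $x^*$. Hence $x^*$ is feasible and costs no more than the arbitrary feasible point with which we began. ∎

**Remark:** In [1] feasibility is expressed by the condition $\sum lb_j<P^0<\sum ub_j$, with the tacit and necessary understanding that each $[lb_j,ub_j]$ meets $X_j$. When the relaxations have solutions, these conditions imply that (N) is feasible, even if some bounds lie outside $X_j$.

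Indeed, a run of the algorithm is also a valid run for the problem with all $G_j=0$ and $X_j=\mathbb R$. That problem is feasible, so by theorem 2 the output satisfies (1) and (2). Moreover, each $x_j^*$ is the point of $[lb_j,ub_j]$ nearest to some $x_j^\beta\in X_j$. It lies between $x_j^\beta$ and any point of $X_j\cap[lb_j,ub_j]$, and so belongs to $X_j$. Theorem 2 therefore contains Theorem 5 of [1] in full.

We close the section with two variants that follow from the same argument.

**Theorem 3:** Let (N) be feasible. Suppose that step 1 returns a feasible point of $N(\beta)$ whose cost exceeds the infimum by at most $\varepsilon_\beta<\infty$. Then $x^*$ is feasible in (N), and $G(x^*)\le G(x)+\sum_\beta\varepsilon_\beta$ for every feasible $x$.

**Proof:** The optimality of $x^\beta$ was used once per iteration, either in the second inequality of (4) or in the final replacement by $x^\beta$. Each such use now adds at most $\varepsilon_\beta$ to the cost. ∎

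**Theorem 4:** Let $P^0$ and the finite bounds be integers. Theorem 2 remains true if the variables of (N) and of every $N(\beta)$ are restricted to be integers, in both its hypotheses and its conclusion.

**Proof:** In lemma 1 the vectors $x,y,c,d$ are now integral. Replace the segment from $c$ to $d$ by a monotone path that changes one coordinate by one unit at a time. The coordinate sum changes by one at each move, so it equals $P^\beta$ at some point $z$ of the path. Each $z_j$ lies between $c_j$ and $d_j$, and $w=x+y-z$ is integral. The rest of the argument is unchanged. ∎

## 3. NUMERICAL EXAMPLES

The first example traces the construction. Let $G_j(x_j)=(x_j-a_j)^2$ on $\mathbb R$, with $a=(5,1,1,-1)$, $P^0=6$, and $0\le x_j\le2$. The first relaxation has solution $y=a$, with $\Delta^1=3$ and $\nabla^1=1$, so the algorithm fixes $x_1^*=2$. Table 1 applies lemma 1 to the feasible point $x=(0,2,2,2)$. The second iteration stops in step 1 with $x^*=(2,2,2,0)$, of cost 12.

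**Table 1**

| Vector | Coordinates | Sum | Cost |
|---|---|---|---|
| $x$ | $(0,\ 2,\ 2,\ 2)$ | 6 | 36 |
| $y$ | $(5,\ 1,\ 1,\ -1)$ | 6 | 0 |
| $c$ | $(2,\ 1,\ 1,\ 0)$ | 4 | 10 |
| $d$ | $(2,\ 2,\ 2,\ 2)$ | 8 | 20 |
| $z=(c+d)/2$ | $(2,\ 1.5,\ 1.5,\ 1)$ | 6 | 13.5 |
| $w=x+y-z$ | $(3,\ 1.5,\ 1.5,\ 0)$ | 6 | 5.5 |

The second example shows the effect of ties. Let $G_1=G_2=0$ on $\mathbb R$, with $P^0=1$, $0\le x_1\le1$, and $-1\le x_2\le1$. Step 1 may return $(2,-1)$. Then $\Delta^1=1>0=\nabla^1$, and the first variable is fixed at 1, although $(0,1)$ is also optimal. Under the hypotheses of [1], a fixed value therefore need not be shared by all optimal solutions, so an argument that treats the optimum as unique needs an additional step. Lemma 1 covers this case as it stands, and moves $(0,1)$ to $(1,0)$.
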